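# Gaussian Approximation and Multiplier Bootstrap for Linear Stochastic Approximation without a Spectral Gap, with Applications to Efficient TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Berry–Esseen and multiplier bootstrap bounds for linear functionals of Polyak–Ruppert averaged linear stochastic approximation (LSA) that involve neither the dimension nor the smallest eigenvalue of the system. They hold in any Hilbert space when the noise is dominated by the drift, as it is in temporal difference (TD) learning. For TD(0) with arbitrary bounded features, inference on the policy value is governed by a product of two approximation errors: one for the value function, and one for an occupancy ratio that the algorithm never computes. If the two smoothness indices sum to more than one, plain averaged TD(0) attains the semiparametric efficiency bound and its bootstrap is valid. If they sum to less than one, no estimator attains the root-$n$ rate. For general bounded noise, we show that the central limit theorem survives the loss of the gap exactly for step sizes of order $n^{-1/2}$.

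## 1 Introduction

Stochastic approximation solves estimating equations in one pass over the data. With the averaging of Ruppert [21] and Polyak and Juditsky [18], it is asymptotically normal with the optimal covariance. Samsonov, Moulines, Shao, Zhang and Naumov [22] turned this into a finite-sample theory of inference for linear problems, by bounding the errors of the normal approximation and of the online multiplier bootstrap.

This theory rests on a spectral gap $a>0$ of the mean dynamics. The bootstrap bound of [22], for instance, carries the factor $a^{-5/2}$. In TD learning with $d$ normalized features, $a$ is $1-\gamma$ times the smallest eigenvalue of the feature covariance. It is unknown, it is at most $1/d$, and it equals zero for infinite-dimensional kernel features. The guarantees therefore deteriorate precisely when the features become rich enough to represent the value function. We ask whether inference needs the gap at all.

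Let $H$ be a real separable Hilbert space. We observe i.i.d. pairs $(A_k,b_k)=(A(Z_k),b(Z_k))$ of operators and vectors with mean $(\bar A,\bar b)$. For a step size $\alpha$, which may depend on $n$, and a burn-in $0\le n_0\le n$, put $N=n_0+n$ and
$$
\theta_k=\theta_{k-1}-\alpha(A_k\theta_{k-1}-b_k),\qquad \bar\theta_n=\frac1n\sum_{k=n_0}^{N-1}\theta_k .\tag{1}
$$
Unless stated otherwise, $\theta_0=0$. Without a gap, the equation $\bar A\theta=\bar b$ may have no solution, and $\sqrt n\,\bar\theta_n$ may have no limit law under any centering. We therefore study scalar functionals $\langle u,\bar\theta_n\rangle$. Our contributions are as follows.

- We bound the errors of the Gaussian approximation and of the bootstrap for every $u\in H$, with no dimension, effective dimension or eigenvalue in the bound (Theorems 1 and 4).
- For TD(0) with any bounded features, both errors for the policy value are at most of order $\sqrt\alpha+\sqrt{n\mathcal A_V\mathcal A_\omega}$. Here $\mathcal A_V$ and $\mathcal A_\omega$ are deterministic approximation errors. In the resulting smoothness scale, TD(0) attains the root-$n$ rate whenever any estimator does (Theorems 5 and 6).
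- When a solution $\theta^\star$ exists and $\bar A$ is sectorial, a single restart extends the Polyak–Juditsky theorem to every functional that is bounded in the energy norm. No rate or source condition is needed (Theorem 2).
- For general bounded noise, the central limit theorem holds for all stable systems if and only if $\alpha\asymp n^{-1/2}$ (Theorem 3). This is the order of the aggressive step size singled out in [22].

Section 2 reviews the literature. Sections 3 and 4 treat the normal approximation and the bootstrap, and Section 5 treats TD learning. All proofs are in the appendix.

**Notations.** The adjoint of $A$ is $A^*$. We put $\tilde A_k=A_k-\bar A$, $G=I-\alpha\bar A$ and $\Gamma_{j:k}=(I-\alpha A_k)\cdots(I-\alpha A_j)$, with empty products equal to $I$. The Kolmogorov distance is $d_K$. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_\gamma$ hides a polynomial in $1/(1-\gamma)$.

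## 2 Related works

The rate $n^{-1/4}$ of [22] was improved to $n^{-1/3}$ in [26, 5]. Butyrin, Moulines, Naumov and Samsonov [4] then obtained the sharp rate $n^{-1/2}$ for a fixed finite-dimensional model, both for the normal approximation and for the bootstrap of [10]. Dimension-explicit bounds for TD are given in [6], and linear functionals of high-dimensional least-squares SGD are studied in [1]. These results concern nonsingular finite-dimensional systems. Asymptotic bootstrap validity for distributional TD is proved in [17].

Gap-free results exist for prediction error. They are due to Bach and Moulines [2] and Dieuleveut and Bach [8] for least squares, and to Berthier, Kobeissi and Bach [3] for kernel TD. Our noise assumption and our covariance bound for the iterates are nonsymmetric versions of those in [2]. Liu, Shang and Yang [14] study bootstrap intervals and bands for kernel least-squares SGD at nonparametric rates.

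In semiparametric statistics, Robins et al. [19] found the minimal smoothness for root-$n$ estimation of doubly robust functionals, and our lower bound adapts their construction. That threshold is attained by higher-order influence functions [13] and, in some cases, by cross-fitted series estimators [16], whose bias is also a product of approximation errors. See [7] for recent high-order debiasing. For regression functionals, batch kernel and balancing estimators need no smoothness of the weights [11, 15].

For policy evaluation, Kallus and Uehara [12] derived the efficiency bound. They attain it by estimating two nuisance functions with a product of *estimation* errors of order $o(n^{-1/2})$. Sieve inference is developed in [24]. To our knowledge, it was not known that the TD recursion itself reaches the minimal smoothness threshold, with no debiasing step.

## 3 Accuracy of normal approximation for LSA

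We use the following assumptions.

**A1.** The variables $Z_k$ are i.i.d. The maps $z\mapsto A(z)x$ and $z\mapsto b(z)$ are measurable, and $\|A(z)\|$ and $\|b(z)\|$ are bounded.

**A2.** The energy $|x|^2:=\langle x,\bar Ax\rangle$ is nonnegative, and for some $L>0$ and all $x\in H$,
$$
\mathbb E\|A_1x\|^2\le L|x|^2,\qquad \mathbb E\|A_1^*x\|^2\le L|x|^2 .
$$

**A3.** The noise $\varepsilon_k=\varepsilon(Z_k)\in H$ is centered, its norm is at most $\|\varepsilon\|_\infty<\infty$, and $\mathbb E\langle x,\varepsilon_1\rangle^2\le\sigma^2|x|^2$ for all $x\in H$.

**A4.** The step size satisfies $0<\alpha\le1/(8L)$.

If a solution $\theta^\star$ exists, the natural choice is $\varepsilon_k=A_k\theta^\star-b_k$. Any other choice satisfying A3 is allowed, which lets us treat value functions outside the span of the features.

Every bounded finite-dimensional Hurwitz model satisfies A2 and A3 in its Lyapunov inner product. More importantly, TD learning satisfies them with constants that depend only on the discount factor.

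### 3.1 Berry–Esseen bound

Fix $u\in H$ and a target $J\in\mathbb R$. Define the regularized primal and dual solutions, and the noise mismatch $\tau_\lambda$, by
$$
\lambda=\frac1{\alpha n},\quad \theta_\lambda=(\bar A+\lambda I)^{-1}\bar b,\quad v_\lambda=(\bar A^*+\lambda I)^{-1}u,\quad \tau_\lambda^2=\mathbb E\|A_1\theta_\lambda-b_1-\varepsilon_1\|^2 .\tag{2}
$$
The inverses exist because the energy is nonnegative. Note that $\langle u,v_\lambda\rangle=|v_\lambda|^2+\lambda\|v_\lambda\|^2$.

We split the error into a linear statistic and a remainder:
$$
\sqrt n\,(\langle u,\bar\theta_n\rangle-J)=W+D,\qquad W=\sum_{k=1}^N\xi_k,\qquad \xi_k=-\frac{\langle h_k,\varepsilon_k\rangle}{\sqrt n}.\tag{3}
$$
Here $h_k=\alpha\sum_{t=k\vee n_0}^{N-1}(G^*)^{t-k}u$ is deterministic. Put $\sigma_n^2=\mathbb E W^2$ and
$$
\begin{aligned}
B_n&=\sqrt n\,|\langle u,\theta_\lambda\rangle-J|+\|v_\lambda\|\big(\sqrt n\,\lambda\|\theta_\lambda\|+\tau_\lambda\big),\\
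\Delta_n&=\big(\sigma\sqrt L+\|\varepsilon\|_\infty\big)\sqrt{\alpha\langle u,v_\lambda\rangle}+B_n .
\end{aligned}
$$

**Theorem 1.** *Assume A1–A4. Then*
$$
\mathbb E^{1/2}[D^2]\lesssim\Delta_n,\qquad \big|\sigma_n-\mathbb E^{1/2}[\langle v_\lambda,\varepsilon_1\rangle^2]\big|\lesssim\sigma\sqrt\lambda\,\|v_\lambda\| .
$$
*If $\sigma_n>0$, then*
$$
d_K\Big(\sqrt n\,(\langle u,\bar\theta_n\rangle-J),\ \mathcal N(0,\sigma_n^2)\Big)\lesssim\Delta_n/\sigma_n .
$$

The proof is in Appendix A.

**Discussion.** The term $B_n$ contains only regularization errors at the level $\lambda$, which can be as small as order $1/n$. At such a level the estimation error of $\bar\theta_n$ can be large, yet it does not enter the bound. There are two reasons for this. Each observation is used once, so the multiplicative noise creates no bias. Also, the part of the iterate driven by $\varepsilon$ has covariance $O(\alpha)$ in operator norm, however large its trace is.

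**Remark 1.** Suppose that $|x|^2\ge a\|x\|^2$ with $a>0$. Take $n_0=n$, $J=\langle u,\theta^\star\rangle$ and $\varepsilon_k=A_k\theta^\star-b_k$. Then $B_n$ may be replaced by $\sqrt n\|u\|\|\theta^\star\|e^{-\alpha an/2}$ in Theorems 1 and 4(a); see Appendix A.2. For a fixed nondegenerate model, the step $\alpha=2\log n/(an)$ gives the rate $\sqrt{\log n/n}$. This is within a factor $\sqrt{\log n}$ of the sharp rate in [4].

### 3.2 Central limit theorem without rate conditions

Now suppose that a solution exists. Let $|u|_*=\sup\{\langle u,x\rangle:|x|\le1\}$. The next result assumes nothing about $u$ beyond $|u|_*<\infty$.

It concerns the following *restarted* scheme. Fix $c>0$ and $0<\beta\le1/(8L)$.

1. Run (1) on $n_1=\lceil cn\rceil$ observations with step $\beta$ and no burn-in. Call the average $\vartheta$.
2. Run (1) on $n$ fresh observations $Z_1,\dots,Z_n$, from $\theta_0=\vartheta$ and with no burn-in. Use any step $\alpha_n\to0$ with $n\alpha_n\to\infty$.

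**Theorem 2.** *Assume A1–A3 with $\varepsilon_k=A_k\theta^\star-b_k$, where $\theta^\star\in H$ solves $\bar A\theta^\star=\bar b$. Assume the sector condition $|\langle v,\bar Ax\rangle|\le\kappa|v||x|$ for some $\kappa<\infty$ and all $v,x\in H$. Let $|u|_*<\infty$. Then $\psi=-\lim_{\lambda\downarrow0}\langle v_\lambda,\varepsilon\rangle$ exists in $L^2$, and the restarted scheme satisfies*
$$
\sqrt n\,\langle u,\bar\theta_n-\theta^\star\rangle-\frac1{\sqrt n}\sum_{k=n_0+1}^N\psi(Z_k)\longrightarrow0\quad\text{in }L^2 .\tag{4}
$$

When $\bar A$ is invertible, $\psi=-\langle u,\bar A^{-1}\varepsilon\rangle$ is the Polyak–Juditsky influence function. The fraction $c$ can be arbitrarily small. If two passes are allowed, no data need be lost: take $c=1$, exchange the roles of the two halves, and average the two outputs.

Next we drop the domination assumptions. Call a model *stable* if it satisfies A1, has a solution $\theta^\star\in H$, and for all $x\in H$,
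$$
\langle x,\bar Ax\rangle\ge0,\qquad e^{-t\bar A}x\to0\ \text{ as }t\to\infty .
$$
In finite dimension this is the Hurwitz condition, up to the choice of inner product. In infinite dimension it does not imply a gap.

**Theorem 3.** *Run (1) with $n_0=n$ and positive steps $\alpha=\alpha_n\to0$.*

*(a) Suppose that $0<\liminf\alpha_n\sqrt n\le\limsup\alpha_n\sqrt n<\infty$. Then (4) holds for every stable model and every $u=\bar A^*v$ with $v\in H$, where $\psi=-\langle v,A\theta^\star-b\rangle$.*

*(b) Otherwise there are a stable model and a vector $u=\bar A^*v$ for which the sequence $\sqrt n\langle u,\bar\theta_n-\theta^\star\rangle$ is not tight.*

Theorems 2 and 3 are proved in Appendix B. With a gap, steps of order $n^{-1/2}$ give the fastest normal approximation [22, 4]. Without one, no other order of constant step gives a normal limit for all stable models.

## 4 Multiplier bootstrap for LSA

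We use the online bootstrap of [10, 22]. Alongside (1), run
$$
\theta^{\mathsf b}_k=\theta^{\mathsf b}_{k-1}-\alpha w_k(A_k\theta^{\mathsf b}_{k-1}-b_k),\qquad\theta_0^{\mathsf b}=\theta_0,
$$
and average over the same window to obtain $\bar\theta_n^{\mathsf b}$. In the restarted scheme, only the second run is perturbed.

**A5.** The weights $w_k$ are i.i.d. and independent of the data. They have mean $1$, variance $1$, and $m_3=\mathbb E|w_1-1|^3<\infty$.

Let $\mathbb P^{\mathsf b}$ and $\mathbb E^{\mathsf b}$ denote probability and expectation given the data, and put
$$
\rho_n^{\mathsf b}=\sup_{x\in\mathbb R}\Big|\mathbb P^{\mathsf b}\big(\sqrt n\langle u,\bar\theta_n^{\mathsf b}-\bar\theta_n\rangle\le x\big)-\mathbb P\big(\sqrt n(\langle u,\bar\theta_n\rangle-J)\le x\big)\Big| .
$$

**Theorem 4.** *Assume A5.*

*(a) Under A1–A4, if $\sigma_n>0$, then $\mathbb E^{1/2}[(\rho_n^{\mathsf b})^2]\lesssim m_3\Delta_n/\sigma_n$.*

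*(b) In the setting of Theorem 2 or Theorem 3(a), with $J=\langle u,\theta^\star\rangle$ and $\mathbb E\psi^2>0$, we have $\rho_n^{\mathsf b}\to0$ in probability.*

The proof, given in Appendix C, compares the laws along the following scheme:
$$
\begin{array}{lccc}
\text{Real world:}&\sqrt n(\langle u,\bar\theta_n\rangle-J)&\longleftrightarrow&\mathcal N(0,\sigma_n^2)\\
&&&\updownarrow\\
\text{Bootstrap world:}&\sqrt n\langle u,\bar\theta_n^{\mathsf b}-\bar\theta_n\rangle&\longleftrightarrow&\mathcal N\big(0,\sum_k\xi_k^2\big)
\end{array}
$$

**Discussion.** In [22], the effect of changing one observation or one weight is controlled by exponential forgetting, which is unavailable here. We use instead that $\bar\theta_n$ is affine in each observation. All these effects together are then bounded by the second moment of the remainder in one further LSA recursion, whose noise is amplified by $\sqrt2$ (Lemma 3). No stability estimate conditional on the data is needed.

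**Corollary 1.** *Under the assumptions of Theorem 4(a), let $t^{\mathsf b}_x$ be the $x$-quantile of $\langle u,\bar\theta_n^{\mathsf b}-\bar\theta_n\rangle$ under $\mathbb P^{\mathsf b}$. For $\eta\in(0,1)$, the interval*
$$
\big[\langle u,\bar\theta_n\rangle-t^{\mathsf b}_{1-\eta/2},\ \langle u,\bar\theta_n\rangle-t^{\mathsf b}_{\eta/2}\big]
$$
*contains $J$ with probability $1-\eta+O\big((m_3\Delta_n/\sigma_n)^{2/3}\big)$.*

## 5 Applications to the TD learning

Consider a policy $\pi$ with state transition kernel $P$, invariant law $\mu$, discount factor $\gamma\in(0,1)$ and value function $V^\pi$.

**TD1.** The triples $Z_k=(s_k,r_k,s_k')$ are i.i.d., with $s_k\sim\mu$, $s_k'\sim P(\cdot|s_k)$ and random rewards $r_k\in[0,1]$.

**TD2.** The feature map $\varphi$ takes values in $H$, and $\sup_s\|\varphi(s)\|\le1$.

These are the assumptions of [22], with finite dimension and nondegeneracy of the features removed. Write $V_\theta=\langle\varphi(\cdot),\theta\rangle$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. TD(0) is the recursion (1) with
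$$
A_k\theta=\varphi(s_k)\{V_\theta(s_k)-\gamma V_\theta(s_k')\},\qquad b_k=\varphi(s_k)r_k .
$$

The target is the *true* policy value $J=\int V^\pi d\nu$ for a known initial law $\nu$. We estimate it by $\langle u,\bar\theta_n\rangle$ with $u=\int\varphi\,d\nu$. We take
$$
\delta_k=r_k+\gamma V^\pi(s_k')-V^\pi(s_k),\qquad\varepsilon_k=-\varphi(s_k)\delta_k .
$$

**Proposition 1.** *Under TD1 and TD2, assumptions A1–A3 and the sector condition hold with*
$$
L=\frac4{1-\gamma},\qquad\sigma^2=\frac1{(1-\gamma)^3},\qquad\|\varepsilon\|_\infty=\frac1{1-\gamma},\qquad\kappa=\frac2{1-\gamma}.
$$

When $d\nu/d\mu\in L^2(\mu)$, define the discounted occupancy ratio and the associated variance by
$$
\omega=\sum_{t\ge0}\gamma^t\frac{d(\nu P^t)}{d\mu}\in L^2(\mu),\qquad\sigma_\pi^2=\mathbb E[\omega(s_1)^2\delta_1^2].
$$
This variance is the semiparametric efficiency bound for $J$ when the law of $Z_1$ is unrestricted [12]. The features enter our bound only through the approximation error
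$$
\mathcal A(f,\lambda)=\inf_{\theta\in H}\big\{\|f-V_\theta\|_\mu^2+\lambda\|\theta\|^2\big\}.
$$

**Theorem 5.** *Assume TD1, TD2, $d\nu/d\mu\in L^2(\mu)$ and $\alpha\le(1-\gamma)/32$. Then Theorem 1, Theorem 4(a) and Corollary 1 hold with*
$$
\Delta_n\lesssim_\gamma\|\omega\|_\mu\sqrt\alpha+\sqrt{n\,\mathcal A(V^\pi,\lambda)\,\mathcal A(\omega,\lambda)},\qquad\lambda=\frac1{\alpha n}.
$$
*Moreover,*
$$
\mathbb E\Big[\Big(W-\frac1{\sqrt n}\sum_{k=n_0+1}^N\omega(s_k)\delta_k\Big)^2\Big]\lesssim_\gamma\mathcal A(\omega,\lambda),
$$
*and hence $|\sigma_n-\sigma_\pi|\lesssim_\gamma\sqrt{\mathcal A(\omega,\lambda)}$.*

Fix $\gamma$. For $p,q\in[0,1]$, let $\mathcal P(p,q,R)$ be the class of all such problems, including their feature maps, for which $\sigma_\pi^2\ge1/R$ and
$$
\mathcal A(V^\pi,\lambda)\le R\lambda^p,\qquad\mathcal A(\omega,\lambda)\le R\lambda^q\qquad\text{for all }0<\lambda\le1 .
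$$
Every function in $L^2(\mu)$ has index $0$, and every function $V_\theta$ has index $1$.

**Corollary 2.** *Take $n_0=0$ and assume A5. The following statements hold uniformly over $\mathcal P(p,q,R)$.*

*(a) If $p+q\ge1$ and $\alpha=(1-\gamma)/32$, the mean squared error of $\langle u,\bar\theta_n\rangle$ is $O(1/n)$.*

*(b) If $p+q>1$ and $\alpha\asymp n^{-(p+q-1)/(p+q+1)}$, then $\sigma_n\to\sigma_\pi$, and the errors in Theorems 1 and 4(a) are $O(\sqrt\alpha)$.*

*(c) With $\alpha=1/\log n$, these errors tend to zero and $\sigma_n\to\sigma_\pi$ for every pair with $p+q>1$.*

**Remark 2 (Sobolev smoothness).** Let the state space be $[0,1]^d$, and let $\mu$ have a bounded density. Suppose that $V^\pi$ and $\omega$ have Sobolev smoothness $\ell_1,\ell_2>0$. For a Matérn kernel of Sobolev order $\ell>d/2$, standard interpolation gives $p=1\wedge(\ell_1/\ell)$ and $q=1\wedge(\ell_2/\ell)$. So if
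$$
\ell_1+\ell_2>d/2,
$$
then kernel TD(0) with any $\ell\in(d/2,\ell_1+\ell_2)$ attains the efficiency bound. This is the threshold found in [19] for missing-data models. At the usual nonparametric rates, the product condition of [12] requires the stronger inequality $\ell_1\ell_2>d^2/4$.

At the endpoint $p=1$, $q=0$, Proposition 1 lets us apply Theorems 2 and 4(b).

**Corollary 3.** *Assume TD1, TD2, A5 and $V^\pi=V_{\theta^\star}$ for some $\theta^\star\in H$. For every $\nu$ with $|u|_*<\infty$, restarted TD(0) satisfies (4), and its bootstrap is consistent if $\mathbb E\psi^2>0$. This covers every $\nu$ with $d\nu/d\mu\in L^2(\mu)$. For such $\nu$, if the functions $V_\theta$ are dense in $L^2(\mu)$, then $\psi(Z_k)=\omega(s_k)\delta_k$.*

Neither $p+q\ge1$ nor $|u|_*<\infty$ can be weakened, whatever the estimator.

**Theorem 6.** *Let $\hat J$ be any estimator based on $n$ observations, $\varphi$, $\nu$ and $\gamma$.*

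*(a) Let $p+q<1$, and let $R$ be large enough in terms of $\gamma$. For an absolute constant $c>0$,*
$$
\sup_{\mathcal P(p,q,R)}\mathbb P\Big(|\hat J-J|\ge c\,n^{-\frac{p+q}{1+p+q}}\Big)\ge\frac14 .
$$

*(b) Suppose that $V^\pi=V_{\theta^\star}$ and $|u|_*=\infty$. Suppose also that, given $s$, the reward is Bernoulli with mean in $[1/4,3/4]$ and is independent of $s'$. For every $M>0$ there is $x\in H$ such that, for all large $n$,*
$$
\mathbb P\big(\sqrt n\,|\hat J-J|\ge M\big)\ge\frac14
$$
*either in this model or in the model whose reward means are changed to make the value function $V_{\theta^\star+x/\sqrt n}$.*

The exponent in (a) is smaller than $1/2$. The results of this section are proved in Appendix D.

## 6 Conclusion

Inference on linear functionals of averaged LSA does not need a spectral gap. For TD(0) it is governed by a product of approximation errors, and the algorithm reaches the smoothness threshold below which root-$n$ estimation is impossible. Three questions remain open. The first is the extension to a single Markov trajectory, where the multiplicative noise does create a bias. The second is whether the rate in Corollary 2(b) is optimal. The third is the extension to off-policy problems in which $\bar A$ is not monotone.

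## A Proofs for accuracy of normal approximation

### A.1 Expansion of the error

Call an i.i.d. sequence of triples $U_k=(A_k,b_k,\varepsilon_k)$ *admissible* if its mean is $(\bar A,\bar b,0)$ and, for all $x\in H$,
$$
\mathbb E\|A_1x\|^2\vee\mathbb E\|A_1^*x\|^2\le4L|x|^2,\quad\mathbb E\langle x,\varepsilon_1\rangle^2\le4\sigma^2|x|^2,\quad\mathbb E\|A_1\theta_\lambda-b_1-\varepsilon_1\|^2\le4\tau_\lambda^2 .
$$
Consider two operations: *weighting*, $U\mapsto wU$, and *amplification*, $U\mapsto U^\sharp=\mathbb EU+\sqrt2\,(U-\mathbb EU)$. Each preserves the mean and at most doubles the second moment of any linear function of $U$. Hence the original sequence, the weighted sequence and their amplifications are admissible. They share the same $\theta_\lambda$, $v_\lambda$ and $h_k$.

For an admissible sequence, expanding the square and using A4 gives
$$
\mathbb E\|(I-\alpha A_1)x\|^2\le\|x\|^2-\alpha|x|^2 .\tag{5}
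$$
The same holds with $A_1^*$, $\bar A$ or $\bar A^*$ in place of $A_1$. In particular $\|G\|\le1$.

Write $\bar x=n^{-1}\sum_{k=n_0}^{N-1}x_k$. If $x_k=Gx_{k-1}-\alpha e_k$, exchanging the order of summation gives
$$
\langle u,\bar x\rangle=\lambda\langle h_0,x_0\rangle-\frac1n\sum_{k=1}^N\langle h_k,e_k\rangle .\tag{6}
$$

Split $\theta_k=\theta_k^{\rm tr}+\theta_k^{\rm fl}$, where $\theta_0^{\rm tr}=\theta_0$, $\theta_0^{\rm fl}=0$ and
$$
\theta_k^{\rm tr}=(I-\alpha A_k)\theta_{k-1}^{\rm tr}+\alpha(b_k+\varepsilon_k),\qquad\theta_k^{\rm fl}=(I-\alpha A_k)\theta_{k-1}^{\rm fl}-\alpha\varepsilon_k .
$$
Apply (6) to $\theta^{\rm fl}$. The remainder in (3) is then $D=D^{\rm tr}+D^{\rm fl}$, where
$$
D^{\rm tr}=\sqrt n\,(\langle u,\bar\theta^{\rm tr}\rangle-J),\qquad D^{\rm fl}=-\frac1{\sqrt n}\sum_{k=1}^N\langle\tilde A_k^*h_k,\theta_{k-1}^{\rm fl}\rangle .
$$

### A.2 Bounding the remainder

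**Lemma 1.** *Let $(A_k,g_k)$ be i.i.d., where $A_k$ comes from an admissible sequence or equals $\bar A^*$. Suppose that $\mathbb Eg_1=-\lambda y$. Let $x_0=-y$ and $x_k=x_{k-1}-\alpha(A_kx_{k-1}+g_k)$. Then*
$$
\max_{k\le2n}\|\mathbb Ex_k\|\le3\|y\|,\qquad\frac1n\sum_{k=0}^{2n-1}\mathbb E|x_k|^2\lesssim\lambda\|y\|^2+\alpha\,\mathbb E\|g_1\|^2 .
$$

*Proof.* Recall that $\alpha\lambda=1/n$. Each step applies a contraction to $\mathbb Ex_{k-1}$ and adds $y/n$. This gives the first bound.

For the second, expand $\|x_k\|^2$. Use $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$, the bound $\mathbb E\|A_1x+g_1\|^2\le8L|x|^2+2\mathbb E\|g_1\|^2$, and $8\alpha L\le1$. This yields
$$
\mathbb E\|x_k\|^2\le\Big(1+\frac1n\Big)\mathbb E\|x_{k-1}\|^2-\alpha\,\mathbb E|x_{k-1}|^2+\frac{\|y\|^2}n+2\alpha^2\mathbb E\|g_1\|^2 .
$$
Dropping the negative term and iterating gives $\mathbb E\|x_k\|^2\lesssim\|y\|^2+n\alpha^2\mathbb E\|g_1\|^2$ for $k\le2n$. Summing the displayed inequality then bounds $\alpha\sum_{k<2n}\mathbb E|x_k|^2$ by a constant times the same quantity. Divide by $\alpha n$. ∎

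**Lemma 2.** *We have $\max_k\|h_k\|\le4\|v_\lambda\|$ and*
$$
\frac1n\sum_{k=1}^N\big|h_k-v_\lambda\mathbf 1_{\{k>n_0\}}\big|^2\lesssim\lambda\|v_\lambda\|^2,\qquad\frac1n\sum_{k=1}^N|h_k|^2\lesssim\langle u,v_\lambda\rangle .
$$

*Proof.* We have $h_N=0$, and $h_k=G^*h_{k+1}+\alpha u$ for $n_0\le k<N$. Since $u=\bar A^*v_\lambda+\lambda v_\lambda$, the vectors $x_j=h_{N-j}-v_\lambda$, $0\le j\le n$, follow the recursion of Lemma 1 with $A_k=\bar A^*$, $g_k=-\lambda v_\lambda$ and $y=v_\lambda$. This bounds $\|h_k\|$ for $k\ge n_0$ and the part of the first sum with $k>n_0$.

For $k\le n_0$ we have $h_k=(G^*)^{n_0-k}h_{n_0}$. By (5), $\|h_k\|\le\|h_{n_0}\|$ and $\alpha\sum_{k=1}^{n_0}|h_k|^2\le\|h_{n_0}\|^2$. The last claim follows from $\langle u,v_\lambda\rangle=|v_\lambda|^2+\lambda\|v_\lambda\|^2$. ∎

**Proposition 2.** *For every admissible sequence, $\mathbb E(D^{\rm fl})^2\lesssim\alpha L\sigma^2\langle u,v_\lambda\rangle$. If $\theta_0=0$, then also $\mathbb E(D^{\rm tr})^2\lesssim B_n^2$.*

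*Proof. Fluctuation part.* We have $\theta_k^{\rm fl}=-\alpha\sum_{j\le k}\Gamma_{j+1:k}\varepsilon_j$. The summands are uncorrelated, because $\varepsilon_j$ is centered and independent of all later observations. For deterministic $y\in H$,
$$
\mathbb E\langle y,\theta_k^{\rm fl}\rangle^2\le4\alpha^2\sigma^2\sum_{j=1}^k\mathbb E|\Gamma_{j+1:k}^*y|^2\le4\alpha\sigma^2\|y\|^2 .
$$
The last step telescopes (5) along $\Gamma_{j:k}^*y=(I-\alpha A_j^*)\Gamma_{j+1:k}^*y$.

The terms of $D^{\rm fl}$ are martingale differences, and $\tilde A_k^*h_k$ is independent of $\theta_{k-1}^{\rm fl}$. Therefore
$$
\mathbb E(D^{\rm fl})^2\le\frac{4\alpha\sigma^2}n\sum_k\mathbb E\|\tilde A_k^*h_k\|^2\le\frac{16\alpha L\sigma^2}n\sum_k|h_k|^2 ,
$$
and Lemma 2 gives the first claim.

*Transient part.* The vectors $x_k=\theta_k^{\rm tr}-\theta_\lambda$ follow the recursion of Lemma 1 with $g_k=A_k\theta_\lambda-b_k-\varepsilon_k$ and $y=\theta_\lambda$. Summing the recursion for the means over the averaging window gives
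$$
\bar A\,\mathbb E\bar x=\lambda(\mathbb Ex_{n_0}-\mathbb Ex_N+\theta_\lambda).
$$
By Lemma 1,
$$
|\langle u,\mathbb E\bar x\rangle|=|\langle v_\lambda,(\bar A+\lambda I)\mathbb E\bar x\rangle|\le10\lambda\|v_\lambda\|\|\theta_\lambda\| .
$$
By (6), $\langle u,\bar x-\mathbb E\bar x\rangle=-n^{-1}\sum_k\langle h_k,\tilde A_kx_{k-1}+g_k-\mathbb Eg_k\rangle$, which is a sum of martingale differences. Lemmas 1 and 2 give
$$
n\operatorname{Var}\langle u,\bar x\rangle\lesssim\|v_\lambda\|^2\big(L\lambda\|\theta_\lambda\|^2+\alpha L\tau_\lambda^2+\tau_\lambda^2\big)\lesssim\|v_\lambda\|^2\big(n\lambda^2\|\theta_\lambda\|^2+\tau_\lambda^2\big),
$$
where we used $L\le1/\alpha=n\lambda$. Since $D^{\rm tr}=\sqrt n(\langle u,\theta_\lambda\rangle-J)+\sqrt n\langle u,\bar x\rangle$, the second claim follows. ∎

Below, $B_n$ is used only through this proposition. In the setting of Remark 1, we have $\theta_k^{\rm tr}-\theta^\star=-\Gamma_{1:k}\theta^\star$ for each of the four sequences of A.1. Then (5) gives $\mathbb E(D^{\rm tr})^2\le n\|u\|^2\|\theta^\star\|^2e^{-\alpha an}$, which proves the remark.

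### A.3 Proof of Theorem 1

We use the one-dimensional case of [23, Theorem 2.1]. Let $X_1,\dots,X_N$ be independent, and let $W=\sum_k\xi_k$, where each $\xi_k$ is a centered function of $X_k$ and $\mathbb EW^2=1$. Let $D$ be a function of all the $X_k$, and let $D^{(k)}$ be obtained by replacing $X_k$ with an independent copy. Then
$$
d_K(W+D,\mathcal N(0,1))\le259\sum_k\mathbb E|\xi_k|^3+2\mathbb E|WD|+2\sum_k\mathbb E|\xi_k(D-D^{(k)})| .
$$
If instead $\mathbb EW^2=S^2>0$, rescaling and the Cauchy–Schwarz inequality give
$$
d_K(W+D,\mathcal N(0,S^2))\lesssim\frac{\sum_k\mathbb E|\xi_k|^3}{S^3}+\frac1S\Big(\mathbb ED^2+\sum_k\mathbb E(D-D^{(k)})^2\Big)^{1/2}.\tag{7}
$$

**Lemma 3.** *Let $D=D(U_1,\dots,U_N)$ be the remainder in (3) for the original or the weighted sequence. Let $D^\sharp=D(U_1^\sharp,\dots,U_N^\sharp)$. Then $\sum_k\mathbb E(D-D^{(k)})^2\le\mathbb E(D^\sharp)^2$.*

*Proof.* The function $D$ is affine in each $U_k$. Expanding around the means gives $D=\sum_{K\subseteq\{1,\dots,N\}}D_K$, where $D_K$ is multilinear in the variables $U_k-\mathbb EU_k$, $k\in K$. The terms $D_K$ are orthogonal in $L^2$. As in [9],
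$$
\sum_k\mathbb E(D-D^{(k)})^2=\sum_K2|K|\,\mathbb ED_K^2 .
$$
On the other hand, $D^\sharp=\sum_K2^{|K|/2}D_K$. The claim follows from $2j\le2^j$ for integers $j\ge0$. ∎

Proposition 2 bounds $\mathbb ED^2$. The variable $D^\sharp$ is the remainder of an admissible sequence, so Proposition 2 and Lemma 3 also give
$$
\mathbb ED^2+\sum_k\mathbb E(D-D^{(k)})^2\lesssim\Delta_n^2\tag{8}
$$
for both the original and the weighted sequence. By Lemma 2 and $1/n=\alpha\lambda$,
$$
|\xi_k|\le4\|\varepsilon\|_\infty\sqrt{\alpha\lambda}\,\|v_\lambda\|\le4\Delta_n .\tag{9}
$$
Thus $\sum_k\mathbb E|\xi_k|^3\le4\Delta_n\sigma_n^2$, and (7) proves the Berry–Esseen bound.

Finally, A3 and Lemma 2 give
$$
\mathbb E\Big[\Big(W+\frac1{\sqrt n}\sum_{k=n_0+1}^N\langle v_\lambda,\varepsilon_k\rangle\Big)^2\Big]\lesssim\sigma^2\lambda\|v_\lambda\|^2 .\tag{10}
$$
The bound on $\sigma_n$ follows by the triangle inequality in $L^2$. ∎

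## B Proofs of Theorems 2 and 3

We prove (4) for the original and the weighted sequence at the same time. In the weighted case, $\psi(Z_k)$ is replaced by $w_k\psi(Z_k)$. In the two proofs below, $C$ denotes constants that do not depend on $n$. We first record a form of Céa's lemma.

**Lemma 4.** *Let $\mathsf a$ be a bilinear form on a Hilbert space $E$, with $\mathsf a(f,f)\ge c_1\|f\|_E^2$ and $|\mathsf a(f,g)|\le c_2\|f\|_E\|g\|_E$, where $0<c_1\le1\le c_2$. Let $\iota:H\to E$ be linear. Suppose that $f\in E$ and $z\in H$ satisfy*
$$
\mathsf a(\iota z-f,\iota x)+\lambda\langle z,x\rangle=0\qquad\text{for all }x\in H.
$$
*Then*
$$
\|\iota z-f\|_E^2+\lambda\|z\|^2\le(c_2/c_1)^2\inf_{y\in H}\big\{\|\iota y-f\|_E^2+\lambda\|y\|^2\big\}.
$$

*Proof.* Put $e=\iota z-f$ and take $x=z-y$. Then $\mathsf a(e,e)+\lambda\|z\|^2=\mathsf a(e,\iota y-f)+\lambda\langle z,y\rangle$. Apply the Cauchy–Schwarz inequality to the right side. ∎

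### B.1 Proof of Theorem 2

**Step 1: the linear term.** Let $E$ be the completion of $H$ in the seminorm $|\cdot|$, modulo its null vectors. By the sector condition, $\mathsf a(v,x)=\langle v,\bar Ax\rangle$ extends to a bounded coercive form on $E$. Since $|u|_*<\infty$, the Lax–Milgram theorem gives $v^\star\in E$ with $\mathsf a(v^\star,x)=\langle u,x\rangle$ for all $x\in H$.

As $H$ is dense in $E$, Lemma 4 gives $|v_\lambda-v^\star|^2+\lambda\|v_\lambda\|^2\to0$ as $\lambda\downarrow0$. By A3, the limit $\psi$ exists. In the second run $\lambda=1/(n\alpha_n)\to0$, so Lemma 2 gives
$$
\frac1n\sum_{k=1}^n|h_k-v^\star|^2\to0 .\tag{11}
$$
Hence $W-n^{-1/2}\sum_k\psi(Z_k)\to0$ in $L^2$. Also $D^{\rm fl}\to0$ in $L^2$ by Proposition 2, because $\langle u,v_\lambda\rangle$ is bounded and $\alpha_n\to0$. It remains to treat
$$
D^{\rm tr}=\sqrt n\,\langle f_n,\vartheta-\theta^\star\rangle,\qquad f_n=\frac1n\sum_{k=0}^{n-1}\Gamma_{1:k}^*u .
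$$

**Step 2: the first run.** Put $\lambda_1=1/(\beta n_1)$. For $f\in H$, let $v=(\bar A^*+\lambda_1I)^{-1}f$ and
$$
\mathcal Q(f)=\langle f,v\rangle=|v|^2+\lambda_1\|v\|^2 .
$$
This is a nonnegative quadratic form, and $\mathcal Q(f)\le\min\{|f|_*^2,\|f\|^2/\lambda_1\}$.

We have $|\theta_{\lambda_1}-\theta^\star|^2=\lambda_1\langle\theta^\star-\theta_{\lambda_1},\theta_{\lambda_1}\rangle$. This identity gives $\|\theta_{\lambda_1}\|\le\|\theta^\star\|$ and, by A2, $\tau_{\lambda_1}^2\le L\lambda_1\|\theta^\star\|^2$. Moreover, $\langle f,\theta_{\lambda_1}-\theta^\star\rangle=-\lambda_1\langle v,\theta^\star\rangle$. So for the first run, with functional $f$ and target $\langle f,\theta^\star\rangle$, we get $B_{n_1}^2\lesssim\|\theta^\star\|^2\mathcal Q(f)/\beta$. Lemma 2 and Proposition 2 now yield
$$
n_1\mathbb E\langle f,\vartheta-\theta^\star\rangle^2\lesssim(\sigma^2+\|\theta^\star\|^2/\beta)\,\mathcal Q(f).
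$$
The vector $f_n$ is independent of $\vartheta$. Therefore
$$
\mathbb E(D^{\rm tr})^2\le C\,\mathbb E\mathcal Q(f_n)\le C|\mathbb Ef_n|_*^2+Cn\,\mathbb E\|f_n-\mathbb Ef_n\|^2 .
$$

**Step 3: the mean of $f_n$.** Let $\bar h=n^{-1}\sum_{k=1}^nh_k$. Summing the recursion for $h_k$ gives $\mathbb Ef_n=\lambda h_0=u-\bar A^*\bar h$. Thus $\langle\mathbb Ef_n,x\rangle=\mathsf a(v^\star-\bar h,x)$, and $|\mathbb Ef_n|_*\le\kappa|v^\star-\bar h|\to0$ by (11).

**Step 4: the fluctuation of $f_n$.** Apply (6) to $x_k=\Gamma_{1:k}x_0$ with arbitrary $x_0$. This gives $f_n-\mathbb Ef_n=-n^{-1}\sum_k\Gamma_{1:k-1}^*\tilde A_k^*h_k$, a sum of martingale differences. Hence
$$
n\,\mathbb E\|f_n-\mathbb Ef_n\|^2=\frac1n\sum_{k=1}^n\mathbb E\|\Gamma_{1:k-1}^*\tilde A_k^*h_k\|^2 .
$$
Put $T_n(y)=n^{-1}\sum_{k<n}\mathbb E\|\Gamma_{1:k}^*y\|^2$, so that $T_n(y)\le\|y\|^2$. For any fixed $v\in H$, the right side above is at most
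$$
2\,\mathbb E\,T_n(\tilde A_1^*v)+\frac{8L}n\sum_{k=1}^n|h_k-v|^2 .
$$
By (11), the second term tends to $8L|v^\star-v|^2$, which can be made arbitrarily small.

If $\bar Ax=0$, then $A_1x=0$ almost surely by A2. By separability, $\tilde A_1^*v$ lies almost surely in $(\ker\bar A)^\perp$, the closure of the range of $\bar A^*$. By dominated convergence and the bound $T_n(y)\le\|y\|^2$, it suffices to prove that $T_n(y)\to0$ for $y=\bar A^*z$.

The vector $\Gamma_{1:k}^*y$ has the same law as $y_k$, where $y_0=y$ and $y_j=(I-\alpha A_j^*)y_{j-1}$. We have
$$
y_k-(G^*)^ky=-\alpha\sum_{j\le k}(G^*)^{k-j}\tilde A_j^*y_{j-1}.
$$
By (5), its second moment is at most $4\alpha^2L\sum_j\mathbb E|y_{j-1}|^2\le4\alpha L\|y\|^2$. Also $\|(G^*)^ky\|^2\le L|(G^*)^kz|^2$, and by (5) the average of these terms over $k<n$ is at most $L\lambda\|z\|^2$. Therefore
$$
T_n(y)\le8\alpha L\|y\|^2+2L\lambda\|z\|^2\to0 .\qquad∎
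$$

### B.2 Proof of Theorem 3

**(a)** Put $x_k=\theta_k-\theta^\star$ and $\varepsilon_k=A_k\theta^\star-b_k$. Summing the recursion, as in [18, 22], gives
$$
\sqrt n\langle u,\bar x\rangle+\frac1{\sqrt n}\sum_{k=n+1}^{2n}\langle v,\varepsilon_k\rangle=\frac{\langle v,x_n-x_{2n}\rangle}{\alpha\sqrt n}-\frac1{\sqrt n}\sum_{k=n+1}^{2n}\langle v,\tilde A_kx_{k-1}\rangle .
$$
The last sum is a martingale, and $\alpha\sqrt n$ is bounded below. So it suffices to show that $\max_{n\le k\le2n}\mathbb E\|x_k\|^2\to0$.

Since the energy is nonnegative, $\mathbb E\|(I-\alpha A_1)x\|^2\le(1+C\alpha^2)\|x\|^2$. As $n\alpha^2$ is bounded, $M_k(x):=\mathbb E\|\Gamma_{1:k}x\|^2\le C\|x\|^2$ for $k\le2n$. The expansion $\Gamma_{1:k}x=G^kx-\alpha\sum_{j\le k}\Gamma_{j+1:k}\tilde A_jG^{j-1}x$ has orthogonal terms, so
$$
M_k(x)\le\|G^kx\|^2+\frac Cn\sum_{j<2n}\|G^jx\|^2 .
$$
Since $\|e^{\alpha\bar A}G\|\le1+C\alpha^2$, we have $\|G^jx\|\le C\|e^{-j\alpha\bar A}x\|$ for $j\le2n$. Now $n\alpha\to\infty$ and $e^{-t\bar A}x\to0$. Hence, for each $x$,
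$$
\max_{n\le k\le2n}M_k(x)\to0,\qquad\frac1n\sum_{k<2n}M_k(x)\to0 .
$$
Finally,
$$
\mathbb E\|x_k\|^2\le2M_k(x_0)+2\alpha^2\sum_{j<2n}\mathbb E\,M_j(\varepsilon_1).
$$
By dominated convergence, this tends to zero uniformly in $n\le k\le2n$.

**(b)** Let $H=L^2([0,1];\mathbb C)$, viewed as a real Hilbert space. Let $\chi_k$ be independent Rademacher signs, and let $\varkappa\in\{0,1\}$. Take $A_k$ to be multiplication by $t+i\varkappa\chi_k$, and put $b_k=A_k\theta^\star$. Then $\bar A$ is multiplication by $t$, so the model is stable. We have
$$
\sqrt n\langle\bar A^*v,\bar\theta_n-\theta^\star\rangle=-\operatorname{Re}\int_0^1\overline{v(t)}\,\theta^\star(t)F_n(t)\,dt,
$$
where
$$
F_n(t)=\frac t{\sqrt n}\sum_{k=n}^{2n-1}\prod_{j=1}^k(1-\alpha t-i\alpha\varkappa\chi_j).
$$

Suppose that this sequence is tight for all $v$ and $\theta^\star$. Every $f\in L^1([0,1];\mathbb C)$ has the form $\overline v\theta^\star$. So the continuous linear maps $f\mapsto\operatorname{Re}\int fF_n$ from $L^1$ to $L^0(\mathbb P)$ are pointwise bounded. By the Banach–Steinhaus theorem [20, Theorem 2.6], their values are tight uniformly in $n$ and $\|f\|_1\le1$. Each $F_n$ is continuous. Letting real and imaginary $f$ concentrate at a point, we conclude that $\{F_n(t):n\ge1,\ t\in[0,1]\}$ is tight. We now contradict this.

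*Case 1: $\alpha\sqrt n\to0$ along a subsequence.* Take $\varkappa=0$ and $t=\min\{1,1/(\alpha n)\}$. Then $F_n(t)\ge\sqrt n\,t\,(1-1/n)^{2n}\to\infty$.

*Case 2: $\alpha\sqrt n\to\infty$ along a subsequence.* Take $\varkappa=1$ and $t=\alpha/4$. Every factor in the products then has modulus exactly $1+\alpha^2/4$. Let $m=\lfloor\alpha^{-2}\rfloor$, which is less than $n$ for large $n$. Write $\chi_1',\dots,\chi_m'$ for the last $m$ signs in $F_n$.

The sum over $k$ in $F_n(t)$ equals $X+\Pi Y$. Here $X$ and $\Pi$ depend only on the earlier signs, $|\Pi|\ge(1+\alpha^2/4)^n$, and
$$
Y=\sum_{l=1}^m\prod_{j\le l}(1-\alpha^2/4-i\alpha\chi_j').
$$
We have $|Y|\le2m$. By Bessel's inequality,
$$
\mathbb E|Y-\mathbb EY|^2\ge\sum_{j=1}^m|\mathbb E[Y\chi_j']|^2\gtrsim\alpha^2m^3\gtrsim m^2 .
$$
Consequently $\mathbb P(|Y-z|\ge cm)\ge c$ for an absolute $c>0$ and all $z\in\mathbb C$. This is immediate if $|z|\ge3m$. Otherwise it follows from $|Y-z|\le5m$ and $\mathbb E|Y-z|^2\gtrsim m^2$.

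Conditioning on the earlier signs, we find that with probability at least $c$,
$$
|F_n(\alpha/4)|\gtrsim\frac{(1+\alpha^2/4)^n}{\alpha\sqrt n}\longrightarrow\infty .\qquad∎
$$

## C Bootstrap validity proof

**Proof of Theorem 4(a).** Let $D^{\mathsf b}$ be the remainder in (3) for the weighted sequence. Subtracting the two expansions gives
$$
\sqrt n\langle u,\bar\theta_n^{\mathsf b}-\bar\theta_n\rangle=\sum_k(w_k-1)\xi_k+D^{\mathsf b}-D .
$$
Put $S^2=\sum_k\xi_k^2$. Then $\mathbb ES^2=\sigma_n^2$, and (9) gives $\operatorname{Var}(S^2)\le16\Delta_n^2\sigma_n^2$.

Let $D^{\mathsf b,k}$ be obtained from $D^{\mathsf b}$ by resampling only $w_k$, and set
$$
\Lambda^2=\mathbb E^{\mathsf b}(D^{\mathsf b}-D)^2+\sum_k\mathbb E^{\mathsf b}(D^{\mathsf b}-D^{\mathsf b,k})^2 .
$$
The quantity $\mathbb E(D^{\mathsf b}-D^{\mathsf b,k})^2$ is twice the expected conditional variance of $D^{\mathsf b}$ given everything except $w_k$. It can only increase if $Z_k$ is resampled as well. Hence (8) gives $\mathbb E\Lambda^2\lesssim\Delta_n^2$.

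Let $\rho$ be the Kolmogorov distance between the bootstrap law and $\mathcal N(0,\sigma_n^2)$. On the event $\{S^2\ge\sigma_n^2/2\}$, apply (7) conditionally on the data, use (9), and compare the two Gaussian laws. This gives
$$
\rho\lesssim\frac{m_3\Delta_n+\Lambda}{\sigma_n}+\Big|\frac{S^2}{\sigma_n^2}-1\Big| .
$$
Off this event the last term exceeds $1/2$, so the bound holds there too. Since $m_3\ge1$, we obtain $\mathbb E^{1/2}[\rho^2]\lesssim m_3\Delta_n/\sigma_n$. Theorem 1 and the triangle inequality complete the proof. ∎

**Proof of Theorem 4(b).** Subtracting the two versions of (4) proved in Appendix B gives
$$
\sqrt n\langle u,\bar\theta_n^{\mathsf b}-\bar\theta_n\rangle=\frac1{\sqrt n}\sum_{k=n_0+1}^N(w_k-1)\psi(Z_k)+o_{L^2}(1).
$$
By the conditional multiplier central limit theorem [25, Lemma 2.9.5], the conditional law of the sum converges in probability to $\mathcal N(0,\mathbb E\psi^2)$. By Markov's inequality, the remainder is conditionally negligible in probability. By (4), the sampling law has the same limit. This limit is continuous, so $\rho_n^{\mathsf b}\to0$ in probability. ∎

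**Proof of Corollary 1.** Put $\epsilon=(m_3\Delta_n/\sigma_n)^{2/3}$. By Markov's inequality, $\mathbb P(\rho>\epsilon)\lesssim\epsilon$. On $\{\rho\le\epsilon\}$, each $\sqrt n\,t_x^{\mathsf b}$ lies between the quantiles of $\mathcal N(0,\sigma_n^2)$ of levels $x-\epsilon$ and $x+\epsilon$, read as infinite outside $(0,1)$. Apply Theorem 1 at these deterministic points. ∎

## D Applications to the TD learning

### D.1 Upper bounds

On $L^2(\mu)$, let $\mathsf a(f,g)=\langle f,(I-\gamma P)g\rangle_\mu$. Since $\mu$ is invariant, $P$ is a contraction. Therefore
$$
\mathsf a(f,f)\ge(1-\gamma)\|f\|_\mu^2,\qquad|\mathsf a(f,g)|\le2\|f\|_\mu\|g\|_\mu .\tag{12}
$$
Also $\langle v,\bar Ax\rangle=\mathsf a(V_v,V_x)$, and the Bellman equation gives $\langle v,\bar b\rangle=\mathsf a(V_v,V^\pi)$.

**Proof of Proposition 1.** Assumption A1 is immediate. We have $\|A_1x\|\le|V_x(s_1)-\gamma V_x(s_1')|$ and $\|A_1^*x\|\le2|V_x(s_1)|$. By (12), both second moments are at most $4\|V_x\|_\mu^2\le4|x|^2/(1-\gamma)$, which proves A2. Next, $\mathbb E[\delta_1|s_1]=0$ and $|\delta_1|\le1/(1-\gamma)$, which proves A3. The sector condition follows from (12). ∎

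**Proof of Theorem 5.** We have $\omega=(I-\gamma P^*)^{-1}d\nu/d\mu$, so $\int g\,d\nu=\mathsf a(\omega,g)$ for all $g\in L^2(\mu)$. Put $e=V_{\theta_\lambda}-V^\pi$ and $e'=V_{v_\lambda}-\omega$. The definitions (2) become
$$
\mathsf a(V_x,e)+\lambda\langle x,\theta_\lambda\rangle=0,\qquad\mathsf a(e',V_x)+\lambda\langle v_\lambda,x\rangle=0\qquad(x\in H).
$$
Lemma 4, applied to the transpose of $\mathsf a$ and to $\mathsf a$, gives
$$
\|e\|_\mu^2+\lambda\|\theta_\lambda\|^2\lesssim_\gamma\mathcal A(V^\pi,\lambda),\qquad\|e'\|_\mu^2+\lambda\|v_\lambda\|^2\lesssim_\gamma\mathcal A(\omega,\lambda).\tag{13}
$$

The regularization bias is a sum of two products:
$$
\langle u,\theta_\lambda\rangle-J=\mathsf a(\omega,e)=-\mathsf a(e',e)-\lambda\langle v_\lambda,\theta_\lambda\rangle .
$$
Moreover, $A_1\theta_\lambda-b_1-\varepsilon_1=\varphi(s_1)\{e(s_1)-\gamma e(s_1')\}$, so $\tau_\lambda\le2\|e\|_\mu$. Using (13) and $1/\lambda\le n$, we obtain
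$$
B_n\lesssim_\gamma\sqrt{n\,\mathcal A(V^\pi,\lambda)\,\mathcal A(\omega,\lambda)} .
$$
Since $\mathcal A(\omega,\lambda)\le\|\omega\|_\mu^2$, we also have $\langle u,v_\lambda\rangle=\mathsf a(\omega,\omega+e')\lesssim_\gamma\|\omega\|_\mu^2$. This proves the bound on $\Delta_n$.

The bound on $W$ follows from (10), (13) and the identity $-\langle v_\lambda,\varepsilon_k\rangle=(\omega+e')(s_k)\,\delta_k$. ∎

**Proof of Corollaries 2 and 3.** Since $\|V_\theta\|_\mu\le\|\theta\|$, we have $\|\omega\|_\mu^2\le2\mathcal A(\omega,1)\le2R$. For $\alpha n\ge1$, Theorem 5 gives
$$
\Delta_n^2=O\big(\alpha+n(\alpha n)^{-p-q}\big),\qquad|\sigma_n-\sigma_\pi|^2=O\big((\alpha n)^{-q}\big).
$$
Note that $q>0$ whenever $p+q>1$. Substituting the three step sizes proves Corollary 2.

If $V^\pi=V_{\theta^\star}$, then $\varepsilon_k=A_k\theta^\star-b_k$, so Theorems 2 and 4(b) apply. If $d\nu/d\mu\in L^2(\mu)$, then $|u|_*<\infty$ by the Cauchy–Schwarz inequality and (12). If the functions $V_\theta$ are dense, then $\mathcal A(\omega,\lambda)\to0$, and (13) identifies $\psi$. This proves Corollary 3. ∎

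### D.2 Proof of Theorem 6

We use Le Cam's two-point bound, which also applies to mixtures. Suppose that two laws of the sample have Kullback–Leibler divergence at most $1/2$, and that their targets differ by $2t$. Then every estimator errs by at least $t$ with probability at least $1/4$ under one of them.

**(a) Construction.** Let the states be $s=(j,\varsigma)\in\{1,\dots,m\}\times\{\pm1\}$. Take $\nu$ uniform and $\varphi(s)=(1,\mathbf e_s)/\sqrt2\in\mathbb R^{1+2m}$, where $\mathbf e_s$ is a coordinate vector. Put $\eta=m^{-q/2}/4$ and $\zeta=m^{-p/2}/4$.

Given signs $\chi\in\{\pm1\}^m$ and $\iota\in\{\pm1\}$, draw $(s,y)$, with $y\in\{\pm1\}$, from the law
$$
\mathbb P\big(s=(j,\varsigma),\,y\big)=\frac{1+\varsigma\chi_j(\eta+\iota\zeta y)}{4m}.
$$
Set $r=(1+y)/2$, and let $s'$ be an independent copy of $s$. Then $\mu(j,\varsigma)=(1+\varsigma\chi_j\eta)/(2m)$ is invariant, and direct calculation gives
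$$
V^\pi(j,\varsigma)=\frac1{2(1-\gamma)}+\frac{\iota\varsigma\chi_j\zeta}{2(1+\varsigma\chi_j\eta)},\qquad\omega(j,\varsigma)=\frac\gamma{1-\gamma}+\frac1{1+\varsigma\chi_j\eta},
$$
$$
J=\frac1{2(1-\gamma)}-\frac{\iota\eta\zeta}{2(1-\eta^2)} .
$$
In particular, $J$ does not depend on $\chi$.

**Membership in the class.** Let $f$ be within $t$ of a constant $c_0$ in the supremum norm. Fitting either the constant alone or all of $f$ gives
$$
\mathcal A(f,\lambda)\lesssim\lambda c_0^2+t^2\min\{1,\lambda m\}.
$$
Since $m^{-p}\min\{1,\lambda m\}\le\lambda^p$, we get $\mathcal A(V^\pi,\lambda)\lesssim_\gamma\lambda^p$ for $\lambda\le1$. Likewise $\mathcal A(\omega,\lambda)\lesssim_\gamma\lambda^q$. Also $\omega\ge4/5$ and $\operatorname{Var}(\delta_1|s_1)\ge\operatorname{Var}(r_1|s_1)\ge2/9$. So all these models belong to $\mathcal P(p,q,R)$ for large $R$.

**Divergence.** Draw $\chi$ uniformly, and compare the mixtures for $\iota=+1$ and $\iota=-1$. The sample is a function of $2n$ copies of $(s,y)$, which are independent given $\chi$. Their block labels $j$ are uniform under both mixtures. Given the labels, the blocks are independent.

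For a block with $k$ observations, the density with respect to uniform signs is
$$
f_\iota=\mathbb E_\chi\prod_{l=1}^k\big(1+\chi\varsigma_l(\eta+\iota\zeta y_l)\big)=\sum_{K,K'}\eta^{|K|}(\iota\zeta)^{|K'|}\prod_{l\in K\cup K'}\varsigma_l\prod_{l\in K'}y_l .
$$
The sum runs over disjoint sets $K,K'\subseteq\{1,\dots,k\}$ with $|K|+|K'|$ even. The monomials are orthonormal. In $f_+-f_-$, only terms with both $|K|$ and $|K'|$ odd remain, so both sets are nonempty. Hence
$$
\|f_+-f_-\|_2^2\le4k(k-1)\eta^2\zeta^2(1+\eta^2+\zeta^2)^k .
$$
Since $f_-\ge2^{-k}$, the chi-square divergence for the block is at most $4k(k-1)3^k\eta^2\zeta^2$. The same bound holds for the Kullback–Leibler divergence.

Here $k\sim\operatorname{Bin}(2n,1/m)$. For $m\ge n$,
$$
\mathbb E[k(k-1)3^k]\le\frac{36n^2}{m^2}\Big(1+\frac2m\Big)^{2n}\lesssim\frac{n^2}{m^2}.
$$
Summing over the blocks, the total divergence is $\lesssim n^2m^{-1-p-q}$. Take $m=\lceil Cn^{2/(1+p+q)}\rceil$ with a large absolute constant $C$. Then $m\ge n$ and the divergence is at most $1/2$. The two targets differ by at least $\eta\zeta\gtrsim n^{-(p+q)/(1+p+q)}$, which proves (a).

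**(b)** Since $|u|_*=\infty$, (12) yields $x\in H$ with $\langle u,x\rangle=2M$ and $\|V_x\|_\mu\le1/10$. Add $n^{-1/2}(I-\gamma P)V_x$ to the mean reward. The function $V_x$ is bounded, so this defines a valid Bernoulli model for large $n$. Its value function is $V_{\theta^\star+x/\sqrt n}$, and its target is $J+2M/\sqrt n$.

Shifting a Bernoulli mean in $[1/4,3/4]$ by $t$ costs divergence at most $6t^2$. So the divergence between the two samples is at most
$$
6\|(I-\gamma P)V_x\|_\mu^2\le24\|V_x\|_\mu^2<\tfrac12 .
$$
The two-point bound gives the claim. ∎
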